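\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}
\title{Passes versus Memory for Sparse Recovery\\ from a Streamed Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A thresholding pursuit looks at one atom at a time and forgets the atoms that it rejects. It needs little memory, but it scans the dictionary many times. We ask whether any algorithm can avoid the repeated scans. The task is to recover a $k$-sparse vector from noiseless measurements, to relative error $2^{-B}$. The dictionary is $n\times d$, has restricted isometry constant $\delta_{7k}\le1/10$, and is read in the same order in every pass. Suppose that $n\ge Ck\log d$, $d\ge Cn^3B$ and $p\le c\min\{k/\log k,B/\log n\}$. We prove that every randomized $p$-pass algorithm needs $\Omega(dkB/p^3)$ bits of memory, whatever its running time, even for a random dictionary and a random support. In the same range, a thresholding pursuit with sketches uses $O(dkB\log d/p^2)$ bits. With $O(\min\{k,B\})$ passes, $O(nk(B+\log d))$ bits suffice. For these dimensions, therefore, the number of passes of thresholding pursuit is optimal up to a factor $O(\log n)$ among all algorithms with fewer than $cd/k$ bits.
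\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compressive sensing \cite{CRT,Don}, a vector $a\in\R^d$ with at most $k$ nonzero entries is to be recovered from
\begin{equation*}
f=\Phi a,\qquad \Phi\in\R^{n\times d},\quad n\ll d.
\end{equation*}
If $\Phi$ is a restricted isometry, this can be done in polynomial time, either by $\ell_1$ minimization \cite{CT} or by greedy methods. The latter include orthogonal matching pursuit (OMP) \cite{Tropp,Zhang}, CoSaMP \cite{NT} and hard thresholding \cite{BD,Fou}. When $d$ is large, most of their work goes into repeated scans of the columns, or atoms, of $\Phi$.

Yang and de~Hoog \cite{YdH} set out to reduce this cost. Their orthogonal matching pursuit with thresholding (OMPT) goes through the atoms in random order and accepts the first one whose correlation with the residual reaches a threshold. They give conditions, in terms of the restricted isometry constant and the global 2-coherence, under which only correct atoms are accepted. They also observe large savings in simulations. A related thresholding method is studied in \cite{LN}.

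The test used by OMPT involves only the current atom and the residual. Thus OMPT is a streaming algorithm, and it can be run on a dictionary too large to be held in memory. However, an atom that is rejected now may be needed once the residual has shrunk, and then the dictionary has to be read again. One might hope that a better algorithm could keep a short summary of the rejected atoms and finish in a few passes.

In this paper we show that no such summary exists. Let $2^{-B}$ be the required relative error, and let $\delta_{7k}\le1/10$. Assume that $n\ge Ck\log d$ and $d\ge Cn^3B$, and that every pass uses the same order. Our contributions are as follows.

The main result is Theorem~\ref{thm:lower}. For $p\le c\min\{k/\log k,B/\log n\}$, every $p$-pass algorithm needs $\Omega(dkB/p^3)$ bits. The algorithm may encode the atoms in any way and may use unlimited time. When $n$ is of order $k\log d$, the whole dictionary occupies about $dkB\log d$ bits at the required precision. So a constant number of passes saves at most a factor $O(\log d)$ over storing it.

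Theorem~\ref{thm:upper} gives a polynomial-time algorithm with $O(dkB\log d/p^2)$ bits in the same range. The two bounds differ by a factor $O(p\log d)$, which we do not close. Corollary~\ref{cor} locates, up to a factor $O(\log n)$, the number of passes at which the memory ceases to grow linearly with $d$. This number is $\min\{k,B\}$, which greedy methods already attain. We know of no earlier memory lower bound for recovery from a restricted isometry whose atoms are streamed.

\section{Preliminaries and Notation}

A dictionary is a matrix $\Phi$ with columns $\phi_1,\dots,\phi_d$ of unit norm. The letters $c$ and $C$ denote positive absolute constants, and $\log$ is to base $2$.

\subsection{Some Notation}
\begin{itemize}
\item $\|\cdot\|$: the Euclidean norm of a vector
\item $\Phi_\Lambda$, $a_\Lambda$: the restrictions of $\Phi$ and $a$ to an index set $\Lambda$
\item $H_s(x)$: the vector obtained by keeping $s$ entries of $x$ of largest magnitude
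\item $\sigma_j=\|a-H_j(a)\|$: the best $j$-term approximation error of $a$
\item $Q=[-1/2,1/2]^n$: the unit cube
\item $\TV$, $I(\cdot\,;\cdot)$: total variation distance, and mutual information in bits
\item $\gamma_\zeta$: the law $N(0,\zeta^2)$ conditioned on $[-1,1]$
\end{itemize}

\subsection{Preliminaries}

\begin{defn}[\cite{CT}]
The restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $s$-sparse $x$. We write $\delta_s$ for $\delta_s(\Phi)$.
\end{defn}

\begin{defn}
A $p$-pass algorithm with $S$ bits reads $\phi_1,\dots,\phi_d$ in this order, $p$ times. Its state is a string of $S$ bits. Each new state is a measurable function of the old state, the current atom, the time, $f$ and a random string. The output $\hat a$ is a measurable function of the final state, $f$ and the random string. The algorithm \emph{recovers to $B$ bits}, where $B\ge1$, if
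\[
\Pp\big(\|\hat a-a\|\le2^{-B}\|a\|\big)\ge2/3
\]
whenever $\delta_{7k}\le1/10$, $a$ is $k$-sparse and $f=\Phi a$.
\end{defn}

This model does not charge for $f$, for randomness or for work space, which strengthens the lower bound. Our algorithms do not need these allowances.

We use two standard facts. The first follows from concentration and a net argument \cite{BDDW}, \cite[Ch.~9]{FR}.

\begin{pro}\label{pro:jl}
Let $G$ have $q$ rows and independent symmetric entries of variance $1/q$, bounded by $2/\sqrt q$. Fix $T$ subspaces of dimension at most $s$, and let $\delta,\eta\in(0,1)$. If $q\ge C\delta^{-2}(s+\log(T/\eta))$, then with probability at least $1-\eta$ we have $\big|\|Gv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ on all these subspaces.
\end{pro}

The second concerns the \emph{thresholding step} $x^+=H_s(x+A^T(y-Ax))$ of \cite{BD}.

\begin{pro}\label{pro:iht}
If $\delta_{3s}(A)\le1/4$, $x$ and $z$ are $s$-sparse, and $y=Az+w$, then $\|x^+-z\|\le\frac12\|x-z\|+3\|w\|$.
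\end{pro}
\begin{proof}
Let $T$ be the union of the supports of $x$, $x^+$ and $z$. By the optimality of $H_s$,
\[
\|x^+-z\|\le2\big\|\big((I-A^TA)(x-z)+A^Tw\big)_T\big\|\le\tfrac12\|x-z\|+\sqrt5\,\|w\|.\qedhere
\]
\end{proof}

One iteration of OMP, CoSaMP or hard thresholding takes one pass. Under a restricted isometry condition, $O(B)$ iterations suffice for the last two \cite{NT,BD}. Also, $O(k)$ iterations suffice for OMP \cite{Zhang} and for hard thresholding pursuit \cite{BFH}. Thresholding is a standard tool in streaming subset selection as well \cite{BMKK,EDFK}. The guarantees there approximate the explained energy within a constant factor, which does not give an accurate reconstruction.

Memory lower bounds for regression and detection usually concern a stream of samples, that is, of rows \cite{SD,SSV,DKS,GHPS}. The bounds in \cite{Mai} concern oblivious linear sketches for sparse regression. Here the measurements are known in advance, and everything that is stored may depend on them.

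The multi-pass arguments closest to ours are those for pointer chasing \cite{NW} and for linear programming \cite{GM,AKZ}. We follow their plan of showing that one message uncovers one level of the input. A table of $d$ pointers takes only $O(d\log d)$ bits, however, so a bound of order $kB$ bits per atom needs a different source of hardness. Two other ingredients have precedents. Conditioning on a random sample to remove correlations is the pinning method of \cite{Mon,RT}. Charging memory for robustly independent, nearly orthogonal vectors is an idea used for convex optimization in \cite{MSSV}.

\section{Main Results}

We first describe an algorithm that trades memory for passes, and then show that no algorithm can do much better. The proofs are in the appendices.

Algorithm~\ref{alg} keeps a $k$-sparse estimate together with its atoms. A thresholding step with $\Phi$ takes one pass, during which the $k$ best candidates seen so far are retained. In each round the algorithm also stores a short, rounded sketch of every atom. The sketch lets it move past $s$ further coefficients, or gain $g$ bits of accuracy, at the cost of only two passes.

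\begin{algorithm}
\caption{Thresholding Pursuit with Sketches}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, sparsity $k$, integers $1\le s\le k$ and $g\ge1$, a number of rounds.
\STATE \textbf{Initialization:} obtain $x$ by two thresholding steps for $(\Phi,f,k)$, starting from $0$.
\FOR{each round}
\STATE Let $\Lambda=\supp(x)$, and let $P$ project onto the orthogonal complement of the range of $\Phi_\Lambda$.
\STATE Draw a fresh $q\times n$ matrix $G$ of random signs $\pm q^{-1/2}$, with $q=\lceil Cs\log d\rceil$.
\STATE In one pass, store the matrix $\Psi$ with columns $GP\phi_j$, $j\notin\Lambda$, each rounded to within $2^{-g}/(100\sqrt s)$ in norm.
\STATE Obtain $\hat z$ by $g$ thresholding steps for $(\Psi,GPf,2s)$, starting from $0$.
\STATE In one pass, fetch the atoms in $\supp(\hat z)$. Fit $f$ by least squares on $\Lambda\cup\supp(\hat z)$, and apply $H_k$ to get the new $x$.
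\STATE Update $x$ by $C$ thresholding steps for $(\Phi,f,k)$.
\ENDFOR
\STATE \textbf{Output:} $\hat a=x$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Put $S_0=nk(B+\log(nd))$. Recovery to $B$ bits is possible in polynomial time
\begin{enumerate}[a)]
\item deterministically, with $O(\min\{k,B\})$ passes and $O(S_0)$ bits;
\item for every integer $1\le p\le\min\{k,B\}$, with $p$ passes and
\[
O\Big(d\,\frac kp\Big(\frac Bp+\log(k\log d)\Big)\log d+S_0\Big)\ \text{bits}.
\]
\end{enumerate}
\end{thm}

Part a) is essentially known, by the iteration bounds quoted above. It is obtained here by omitting the sketch.

We turn to the lower bound, which uses the following random input.

\begin{defn}\label{def:hard}
Given integers $L,b$ and $0<\zeta<1$, put $\omega=\zeta^7$. Let $X_1,\dots,X_d$ be independent and uniform on $Q$, and let $\phi_j=X_j/\|X_j\|$. Choose a uniformly random list of $8bL$ distinct indices and split it into $L$ \emph{levels} of size $8b$. In level $\ell$, the first $4b$ indices get the coefficient $c_j=\omega^{\ell-1}$. The other $4b$ get $\omega^{\ell-1}$ times independent samples from $\gamma_\zeta$. All remaining coefficients are zero. Set $f=\sum_jc_jX_j$, so that $a_j=c_j\|X_j\|$.
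\end{defn}

The later levels are a tiny perturbation of the current one. We need to show that this perturbation is invisible to an observer who holds only a summary of the atoms. For a probability law $F$ on $\R^n$, define
\[
\Delta(F)=\sup_{\|v\|_\infty\le\zeta^6}\TV\big(F(\cdot-v),F\big).
\]

\begin{lem}\label{lem:key}
Let $n\ge C$, $10\le m\le n$, $b=10m$, $\zeta\le n^{-10}$, $D\ge n^3$ and $2b\le h\le D/2$. Put
\[
\beta=\tfrac{m}{64}\log(1/\zeta).
\]
Let $X_1,\dots,X_D$ be independent and uniform on $Q$. Let $\Pi$ be any random variable, arbitrarily dependent on them, with at most $2^{\beta D}$ values. Independently of $(X,\Pi)$, choose a uniformly random list of distinct indices $j_1,\dots,j_h$ and independent real coefficients $c_1,\dots,c_h$. Suppose that $b$ of the coefficients equal $1$ and $b$ others have law $\gamma_\zeta$. Then $u=\sum_ic_iX_{j_i}$ satisfies
\begin{equation}\label{eq:eta}
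\E\,\Delta\big(\law(u\mid\Pi)\big)\le4h\sqrt{\beta/D}+2e^{-b/8}+2n^{-3}.
\end{equation}
\end{lem}

The size of $\beta$ has a simple explanation. To cancel $b$ atoms with unknown real coefficients, an observer would naturally store about $b$ coordinates of each atom, with about $\log(1/\zeta)$ bits per coordinate. The lemma says that no encoding improves on this by more than a constant factor. This includes nonlinear encodings and encodings of many atoms jointly.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $k\ge2$,
\begin{equation}\label{eq:dim}
n\ge Ck\log d,\qquad d\ge Cn^3B,
\end{equation}
and
\begin{equation}\label{eq:p}
1\le p\le c\min\Big\{\frac{k}{\log k},\frac{B}{\log n}\Big\}.
\end{equation}
Then every $p$-pass algorithm that recovers to $B$ bits has
\[
S\ge c\,\frac{dkB}{p^3}.
\]
The same holds if success with probability $2/3$ is required only on the input of Definition~\ref{def:hard}, with suitable $L$, $b$ and $\zeta$ depending on $k$, $B$ and $p$.
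\end{thm}

\begin{cor}\label{cor}
Assume $k\ge2$ and \eqref{eq:dim}. Let $S(p)$ be the least memory with which $p$ passes recover to $B$ bits.
\begin{enumerate}[i)]
\item In the range \eqref{eq:p}, $\ c\,dkB/p^3\le S(p)\le C\,dkB\log d/p^2$.
\item An algorithm with fewer than $cd/k$ bits needs more than $c\min\{k/\log k,B/\log n\}$ passes. With $O(\min\{k,B\})$ passes, $O(nk(B+\log d))$ bits suffice.
\end{enumerate}
\end{cor}
\begin{proof}
In the range \eqref{eq:p} we have $B/p\ge\log(k\log d)$ and $d\ge np^2$. Hence the extra terms in Theorem~\ref{thm:upper}~b) are absorbed. Also $kB/p^3\ge1/p\ge1/k$ in this range.
\end{proof}

\begin{rmk}
The input of Definition~\ref{def:hard} is invariant under permutations of the atoms. The lower bound therefore holds when the stream is put in random order, provided that this order is kept in all passes. If moreover $n\ge Ck^2\log d$, Proposition~\ref{pro:jl} with $s=2$ shows that the dictionary has mutual coherence below $1/(2k-1)$ with probability at least $0.99$. In that case the lower bound also holds under this coherence condition, which is one of those used in \cite{YdH}.
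\end{rmk}

\begin{rmk}
The proof gives a distributed lower bound under the same hypotheses. Suppose that two machines know $f$, each holds half of the atoms, and they exchange $2p$ messages of fixed lengths. If $\hat a$ is determined by $f$, the messages and shared randomness, then the total length of the messages is at least $c\,dkB/p^2$ bits.
\end{rmk}

\section{Conclusion}

For dictionaries of the dimensions \eqref{eq:dim}, the repeated scans of thresholding pursuit cannot be avoided. An algorithm must either make $\min\{k,B\}$ passes, up to a logarithmic factor, or use memory that grows linearly with the number of atoms. For any fixed number of passes, and $k$ and $B/\log n$ large enough, the memory needed is $dkB$ up to a factor $O(\log d)$.

Several questions remain. Our bounds have different powers of $p$. The lower bound does not cover $d$ close to $n$, or an order that is drawn afresh in each pass. Finally, the hard signals have a dynamic range exponential in $B$, so the result leaves room for savings on signals whose nonzero entries have similar sizes.

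\appendices

\section{Proof of Lemma~\ref{lem:key}}

We use three immediate properties of $\Delta$. It is convex under mixtures, it does not increase under convolution, and $|\Delta(F)-\Delta(F')|\le2\TV(F,F')$. Throughout, $n$, $m$ and $\zeta$ are as in Lemma~\ref{lem:key}.

Call a probability measure $\lambda$ on $Q$ \emph{spread} if it has a density bounded by $\zeta^{-m/2}$ and
\begin{equation}\label{eq:slab}
\lambda\{x:|\langle y,x\rangle|\le n^{-2}\}\le1/n\qquad\text{for every unit vector }y.
\end{equation}
We first treat independent samples from a spread measure, and then reduce to this case. For $x\in Q$, let
\[
A(x)=\{y:\|y\|=1,\ |\langle y,x\rangle|\le\zeta^3\}.
\]

\begin{lem}\label{lem:surv}
Let $V_1,\dots,V_{5m}$ be independent samples from a spread measure $\lambda$. Let $w$ be a fixed finite measure on the unit sphere, with total mass $|w|$. With probability at least $1-3n^{-4}$,
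\[
w\big(A(V_1)\cap\dots\cap A(V_{5m})\big)\le\zeta^m|w|.
\]
\end{lem}

\begin{proof}
Put $A_i=A(V_1)\cap\dots\cap A(V_i)$ and $Z_i=w(A_i)$. Fix $4m\le i<5m$. Call $x\in Q$ \emph{slow} if $Z_i>0$ and $w(A_i\cap A(x))>\zeta Z_i$. We show that $V_{i+1}$ is slow with probability at most $3n^{-5}$. A union bound over the $m\le n$ values of $i$ then proves the lemma.

Let $\theta=n^{-3}$. For a subspace $U$ of dimension less than $m$, let $N(U)$ be the set of unit vectors within distance $\theta$ of $U$. Cover the unit ball of $U$ by at most $(3/\theta)^m$ balls of radius $\theta$. This gives a $4\theta$-net of $N(U)$, made of unit vectors, of at most the same size. If $A_i$ meets $N(U)$, then some net point $y$ satisfies
\[
|\langle y,V_j\rangle|\le\zeta^3+2\theta\sqrt n\le n^{-2}\qquad\text{for all }j\le i.
\]
By \eqref{eq:slab},
\begin{equation}\label{eq:net}
\Pp\big(A_i\cap N(U)\ne\emptyset\big)\le(3n^3)^mn^{-4m}\le n^{-5}.
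\end{equation}

Define a measure $\nu$ of mass at most one on the sphere, and a set $H\subset Q$, by
\[
\nu(\cdot)=\E\Big[\mathbf 1_{\{Z_i>0\}}\frac{w(A_i\cap\cdot\,)}{Z_i}\Big],\qquad
H=\{x:\Pp(x\text{ is slow})\ge2n^{-5}\}.
\]
For $x\in H$ and every $U$ as above, \eqref{eq:net} gives $\nu(A(x)\setminus N(U))\ge\zeta n^{-5}$.

Call a tuple of unit vectors $(y_1,\dots,y_m)$ \emph{separated} if each is at distance more than $\theta$ from the span of its predecessors. Choosing the vectors one at a time, we obtain
\begin{equation}\label{eq:many}
\nu^{\otimes m}\{\text{separated tuples in }A(x)^m\}\ge(\zeta n^{-5})^m\qquad(x\in H).
\end{equation}

On the other hand, a separated tuple has Gram determinant at least $\theta^{2m}$. By the Cauchy--Binet formula, the matrix with rows $y_1,\dots,y_m$ has an $m\times m$ minor of absolute value at least $(\theta/\sqrt n)^m$. Integrating first over the corresponding $m$ coordinates of $x$ gives
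\[
\vol\{x\in Q:y_1,\dots,y_m\in A(x)\}\le(2\zeta^3n^{7/2})^m.
\]
Now integrate \eqref{eq:many} over $H$ and use Fubini's theorem. The result is
\[
\vol(H)\le(2\zeta^2n^{17/2})^m\le\zeta^m.
\]
Hence $\lambda(H)\le\zeta^{m/2}\le n^{-5}$. It follows that $V_{i+1}$ is slow with probability at most $2n^{-5}+\lambda(H)\le3n^{-5}$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $V_0,\dots,V_{5m}$ be independent samples from a spread measure, and let $g_1,\dots,g_{5m}$ be independent standard normal variables, independent of the samples. Then the law of $V_0+\zeta\sum_{i=1}^{5m}g_iV_i$ has $\Delta\le n^{-3}$.
\end{lem}

\begin{proof}
Let $\rho$ be the density of the spread measure, and write $\hat\rho(y)=\int\rho(x)e^{-2\pi\mathrm i\langle y,x\rangle}dx$. Put $R=\zeta^{-5}$. Let $w$ be the image of the measure $|\hat\rho(y)|^2\mathbf 1_{\{\|y\|>R\}}dy$ under $y\mapsto y/\|y\|$. By Plancherel's theorem, $|w|\le\|\rho\|_{L^2}^2\le\zeta^{-m/2}$.

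Condition on $V_1,\dots,V_{5m}$, and suppose that the conclusion of Lemma~\ref{lem:surv} holds for $w$. Put $W=\zeta\sum_{i\ge1}g_iV_i$. The density $F$ of $V_0+W$ satisfies
\[
|\hat F(y)|^2=|\hat\rho(y)|^2\exp\Big(-4\pi^2\zeta^2\sum_{i\ge1}\langle y,V_i\rangle^2\Big).
\]
If $\|y\|>R$ and $y/\|y\|$ lies outside some $A(V_i)$, the exponential is at most $\exp(-4\pi^2\zeta^{-2})\le\zeta^m$. The remaining directions have $w$-measure at most $\zeta^m|w|$. Therefore
\begin{equation}\label{eq:high}
\int_{\|y\|>R}|\hat F(y)|^2dy\le2\zeta^{m/2}.
\end{equation}

The low frequencies may carry a large $L^2$ norm, so we treat them in $L^1$. Let $K_1$ be the de~la~Vall\'ee Poussin kernel on $\R$ given by
\[
\hat K_1=\frac1{2nR}\,\mathbf 1_{[-(n+1)R,(n+1)R]}*\mathbf 1_{[-nR,nR]}.
\]
Then $0\le\hat K_1\le1$, $\hat K_1=1$ on $[-R,R]$, and $\hat K_1=0$ outside $[-3nR,3nR]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|K_1\|_{L^1}\le\sqrt{1+1/n}$. So $K=K_1^{\otimes n}$ has $\|K\|_{L^1}\le\sqrt e$. By Bernstein's inequality, $\|\partial_jK\|_{L^1}\le6\pi nR\sqrt e$ for each $j$. Thus, for $\|v\|_\infty\le\zeta^6$,
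\[
\|K(\cdot-v)-K\|_{L^1}\le32n^2R\zeta^6=32n^2\zeta.
\]

Let $Q'=(1+1/n)Q$, which has volume at most $e$. Both $V_0+W$ and $V_0+W+v$ lie in $Q'$ unless $\|W\|_\infty>1/(4n)$. On $Q'$, write $F=K*F+(F-K*F)$ and apply the Cauchy--Schwarz inequality to the second part. By \eqref{eq:high},
\[
\Delta(F)\le16n^2\zeta+\sqrt{2e}\,\zeta^{m/4}+\Pp\big(\|W\|_\infty>1/(4n)\big)\le n^{-4}.
\]
Here we used that each coordinate of $W$ is normal with variance at most $2n\zeta^2$. By convexity, the unconditional law has $\Delta\le4n^{-4}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $V_1,\dots,V_D$ list the $X_j$ in an independent, uniformly random order. These vectors are independent and uniform on $Q$. They remain exchangeable given $\Pi$.

\emph{Step 1: near independence.} Put
\[
I_N=I(V_{N+1};\Pi\mid V_1,\dots,V_N)=I(V_{N+1};\Pi,V_1,\dots,V_N).
\]
The chain rule gives $\sum_{N<D}I_N\le\beta D$. By exchangeability, $I_N$ is nondecreasing. Hence $I_N\le2\beta$ for $N\le D/2$. Among the multiples of $h$ we can therefore find $N$ with $N+h\le D/2$ and
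\[
I_{N+h}-I_N\le\frac{2\beta}{\lfloor D/(2h)\rfloor}\le\frac{8\beta h}{D}.
\]

Let $\Sigma=(\Pi,V_1,\dots,V_N)$ and $\lambda=\law(V_{N+1}\mid\Sigma)$. The expected relative entropy of $\law(V_{N+1},\dots,V_{N+h}\mid\Sigma)$ with respect to $\lambda^{\otimes h}$ equals
\[
\sum_{i=0}^{h-1}(I_{N+i}-I_N)\le8\beta h^2/D.
\]
By Pinsker's inequality, their expected total variation distance is at most $2h\sqrt{\beta/D}$.

We may take the vectors that appear in $u$ to be $V_{N+1},\dots,V_{N+h}$. By convexity we may condition on $\Sigma$ instead of $\Pi$. At a cost of $4h\sqrt{\beta/D}$ in $\E\Delta$, we may then replace these vectors by independent samples from $\lambda$.

\emph{Step 2: most of $\lambda$ is spread.} Since $I_N$ is finite, $\lambda$ has a density almost surely. Let $H=H(\Pi,V_1,\dots,V_N)$ be the set on which the density exceeds $2^{16\beta+32}$. Its volume is at most $2^{-16\beta-32}$.

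For each fixed value $\pi$, the set $H(\pi,V_1,\dots,V_N)$ is independent of $V_{N+1},\dots,V_D$. The probability that it contains at least one eighth of these vectors is at most
\[
2^D\,2^{-(16\beta+32)D/16}=2^{-\beta D-D}.
\]
By a union bound over $\pi$, the set $H$ contains less than one eighth of them, except with probability $2^{-D}$.

Next, for a fixed unit vector $y$, the slab $|\langle y,x\rangle|\le2n^{-2}$ has volume at most $4n^{-3/2}$ in $Q$. Indeed, some coordinate of $y$ has magnitude at least $n^{-1/2}$. The probability that this slab contains more than a fraction $1/(4n)$ of $V_{N+1},\dots,V_D$ is at most
\[
(16e/\sqrt n)^{(D-N)/(4n)}\le2^{-D/(8n)}.
\]
The sphere has an $n^{-5/2}$-net of size at most $n^{4n}$, and $D\ge n^3$. Hence, except with probability $2^{-n}$, every slab $|\langle y,x\rangle|\le n^{-2}$ with $\|y\|=1$ contains at most a fraction $1/(4n)$ of these vectors.

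By exchangeability, $\lambda$ is the conditional expectation, given $\Sigma$, of the empirical measure of $V_{N+1},\dots,V_D$. By Markov's inequality, the two exceptional events have total conditional probability at most $1/(4n)$, outside a set of $\Sigma$ of probability at most $8n2^{-n}$. For all other $\Sigma$, we have $\lambda(H)\le1/4$, and each of the slabs has $\lambda$-measure at most $1/(2n)$.

Let $\lambda'$ be $\lambda$ conditioned on the complement of $H$. It satisfies \eqref{eq:slab}, and its density is at most $2^{16\beta+33}=2^{33}\zeta^{-m/4}\le\zeta^{-m/2}$. So $\lambda'$ is spread.

\emph{Step 3: conclusion.} Each sample from $\lambda$ comes from $\lambda'$ with probability at least $3/4$. Except with probability $4^{-b}+e^{-b/8}$, this happens for at least one vector with coefficient $1$ and for at least $b/2=5m$ vectors with coefficients of law $\gamma_\zeta$.

Condition on which samples come from $\lambda'$. Replacing those $5m$ coefficients by untruncated normal variables changes the law by at most $b\,e^{-1/(2\zeta^2)}$ in total variation. After this change, $u$ is the sum of the vector in Lemma~\ref{lem:smooth} and an independent vector. Its law thus has $\Delta\le n^{-3}$. Adding the errors gives \eqref{eq:eta}.
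\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: parameters.} Use Definition~\ref{def:hard} with
\[
L=2p+2,\qquad m=\Big\lfloor\frac{k}{80L}\Big\rfloor,\qquad b=10m,\qquad\zeta=2^{-B/(7L)}.
\]
Then $8bL\le k$ and $\omega^L=2^{-B}$. If $c$ is small enough, \eqref{eq:p} gives $m\ge100\log k$ and $\zeta\le n^{-10}$. The number $\beta$ in Lemma~\ref{lem:key} equals $mB/(448L)$. We assume that
\begin{equation}\label{eq:small}
2pS\le\beta d/3
\end{equation}
and derive a contradiction. This proves the theorem, because $\beta$ is of order $kB/p^2$.

Lemma~\ref{lem:key} will be applied with $D\ge d/3$ and $h\le16b$. The right side of \eqref{eq:eta} is then at most
\[
\eta=64b\sqrt{3\beta/d}+2e^{-b/8}+2n^{-3}.
\]
We have $8bL\le k\le n$ and $\beta\le kB$. So, for large $C$, \eqref{eq:dim} gives
\begin{equation}\label{eq:err}
4L\eta+6k/d<1/2.
\end{equation}

By Proposition~\ref{pro:jl}, with probability at least $0.99$ the matrix with columns $\sqrt{12/n}\,X_j$ has $\delta_{7k}\le1/30$. In that case $\delta_{7k}(\Phi)\le1/10$, and the norms $\|X_j\|$ differ by a factor of at most $2$. Call a run \emph{successful} if this event occurs and $\|\hat a-a\|\le2^{-B}\|a\|$. Under either hypothesis of the theorem, a run is successful with probability at least $0.65$. Fix the random string so that this remains true.

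\emph{Step 2: two players.} Give the first $\lfloor d/2\rfloor$ vectors $X_j$ to Alice and the rest to Bob. Both know $f$. They simulate the algorithm by passing its state back and forth. This gives messages $\pi_1,\dots,\pi_{L-2}$, and $\hat a$ is a function of these and $f$. The sender of $\pi_\ell$ is $P_\ell$, who is Alice for odd $\ell$ and Bob for even $\ell$. Write $\pi_{<\ell}=(\pi_1,\dots,\pi_{\ell-1})$.

Each level has $4b$ coefficients of each of two types. By Hoeffding's inequality, each player holds at least $b$ of each type in every level, except with probability $4Le^{-b/3}<0.1$. Condition on which player holds each entry of the random list. Choose this assignment so that it has the property just stated and the probability of success is at least $1/2$. The positions within each half are still uniformly random, and the data of the two players are now independent.

For $0\le\ell\le L$, let \emph{group} $\ell$ consist of the indices of levels $\ell$ and $\ell+1$ that are held by $P_\ell$. The groups partition the support. Let $e_\ell$ record the positions, coefficients and vectors of group $\ell$. Put
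\[
u_\ell=\omega^{1-\ell}\sum_{j\in\text{group }\ell}c_jX_j,\qquad r_\ell=u_\ell+\omega r_{\ell+1},\qquad r_{L+1}=0.
\]
For every $\ell$,
\begin{equation}\label{eq:f}
f=\sum_{j<\ell}\omega^{j-1}u_j+\omega^{\ell-1}r_\ell.
\end{equation}
For $\ell\ge1$, the sum $u_\ell$ has the form required in Lemma~\ref{lem:key}, and $\|\omega r_\ell\|_\infty\le k\zeta^7\le\zeta^6$. Let $j_\ell$ be the first index of group $\ell$, in the order of the random list, whose coefficient in $u_\ell$ is $1$.

In a successful run,
\[
\|\hat a-a\|\le\omega^L\sqrt k\max_j\|X_j\|<|a_{j_L}|/2.
\]
So $|\hat a_{j_L}|$ exceeds $|\hat a_j|$ for every $j$ outside the support of $a$. Success therefore implies the event
\[
\mathcal E=\{j_L\text{ indexes one of the $k$ largest entries of }|\hat a|\},
\]
where ties are broken by a fixed rule. We show that $\Pp(\mathcal E)<1/2$.

\emph{Step 3: densities.} We compare the real experiment with \emph{truncated experiments}. In truncated experiment $\ell$ all data are drawn as before, but the players receive $\sum_{j\le\ell}\omega^{j-1}u_j$ in place of $f$. Equivalently, $u_\ell$ replaces $r_\ell$ in \eqref{eq:f}.

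Fix a value of the signal and a list of messages. A player's vectors are \emph{consistent} with them if each message of that player in the list is the one prescribed by the signal, the earlier messages and those vectors. The list is produced exactly when both players' vectors are consistent.

For $1\le\ell\le L-1$, define a function $\alpha_\ell$ on $\R^n$. Its parameters are a value of the signal, the list $\pi_{<\ell}$, and the records $e_j$ of the other groups of $P_\ell$. Sample the remaining data of $P_\ell$ conditionally on those records. Then overwrite $X_{j_\ell}$ with the unique vector that makes $u_\ell=y$. Let $\alpha_\ell(y)$ be the probability that this vector lies in $Q$ and that the resulting vectors of $P_\ell$ are consistent.

For fixed parameters, $\alpha_\ell$ is a density of $u_\ell$ restricted to the event of consistency. It is defined at every point and is jointly measurable in $y$ and the parameters. In the real experiment, evaluate it at the actual parameters and put
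\[
\mathcal B_\ell=\{\alpha_\ell(r_\ell-\omega r_{\ell+1})>2\alpha_\ell(r_\ell)\}.
\]

\emph{Step 4: one level per message.} We claim that
\begin{equation}\label{eq:bad}
\Pp(\mathcal B_1)\le2\eta,\qquad\Pp(\mathcal B_{\ell+1}\setminus\mathcal B_\ell)\le4\eta\quad(1\le\ell\le L-2).
\end{equation}
We use the fact that $x>2y\ge0$ implies $x\le2(x-y)$.

The function $\alpha_1$ involves no messages, so it is simply the density of $u_1$. Given the other groups, $r_2$ is fixed and $r_1$ has density $\alpha_1(\cdot-\omega r_2)$. Hence $\Pp(\mathcal B_1)\le2\Delta(\law(u_1))\le2\eta$, by Lemma~\ref{lem:key} with constant $\Pi$.

For the second claim, consider the variables
\[
\Omega=\big((e_j)_{j\ne\ell,\ell+1},\ \pi_{<\ell},\ r_\ell\big)\qquad\text{and}\qquad r_{\ell+1}.
\]
By \eqref{eq:f}, $\Omega$ determines the signal. It therefore determines the function $\alpha_\ell$ and the vector $v=\omega r_{\ell+2}$. It also determines the function $\alpha_{\ell+1}$, since $\pi_\ell$ is sent by $P_\ell$ and places no condition on $P_{\ell+1}$. In particular, these functions do not change when $r_{\ell+1}$ varies with $\Omega$ fixed.

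Let $d\Omega$ be the product of the law of $(e_j)_{j\ne\ell,\ell+1}$, counting measure on $\pi_{<\ell}$, and Lebesgue measure on $r_\ell$. The change of variables from $(X_{j_\ell},X_{j_{\ell+1}})$ to $(r_\ell,r_{\ell+1})$ is triangular with Jacobian one. The players' data are independent. So in the real experiment $(\Omega,r_{\ell+1})$ has density
\begin{equation}\label{eq:real}
\alpha_\ell(r_\ell-\omega r_{\ell+1})\,\alpha_{\ell+1}(r_{\ell+1}-v).
\end{equation}
In the same way, in truncated experiment $\ell$, with $u_\ell$ in the role of $r_\ell$, the pair $(\Omega,u_{\ell+1})$ has density $\alpha_\ell(r_\ell)\,\alpha_{\ell+1}(y)$ at $u_{\ell+1}=y$.

Outside $\mathcal B_\ell$, the first factor of \eqref{eq:real} is at most $2\alpha_\ell(r_\ell)$. On $\mathcal B_{\ell+1}$, the second is at most $2\big(\alpha_{\ell+1}(r_{\ell+1}-v)-\alpha_{\ell+1}(r_{\ell+1})\big)$. Therefore
\[
\Pp(\mathcal B_{\ell+1}\setminus\mathcal B_\ell)\le4\iint\alpha_\ell(r_\ell)\big(\alpha_{\ell+1}(y-v)-\alpha_{\ell+1}(y)\big)_+\,dy\,d\Omega.
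\]
The integral is the total variation distance between $(\Omega,u_{\ell+1}+v)$ and $(\Omega,u_{\ell+1})$ in truncated experiment $\ell$.

To bound it, reveal in addition all the data of $P_\ell$. This can only increase the distance. Condition on those data and on the records of the other groups of $P_{\ell+1}$. The truncated signal and $v$ are then fixed. The remaining $D\ge d/3$ vectors of $P_{\ell+1}$ are independent and uniform on $Q$. The list $\pi_{<\ell}$ is a function of these vectors, and by \eqref{eq:small} it has at most $2^{\beta D}$ values. The positions and coefficients of group $\ell+1$ are independent of the vectors and of this list. Lemma~\ref{lem:key} now bounds the distance by $\eta$. This proves \eqref{eq:bad}, and hence $\Pp(\mathcal B_{L-1})\le4L\eta$.

\emph{Step 5: the last level.} Both $\mathcal E$ and $\mathcal B_{L-1}$ are determined by
\[
\big((e_j)_{j\ne L-1},\ \pi_{<L-1},\ r_{L-1}\big).
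\]
Let $\kappa$ be the probability, given the records of the groups of $P_L$, that the vectors of $P_L$ are consistent. As in Step 4, the tuple has density $\kappa\,\alpha_{L-1}(r_{L-1}-\omega r_L)$ in the real experiment. In truncated experiment $L-1$ it has density $\kappa\,\alpha_{L-1}(r_{L-1})$. Outside $\mathcal B_{L-1}$, the first density is at most twice the second.

In the truncated experiment, $\hat a$ is determined by all the vectors $X_j$ and the groups before $L$. Given these, $j_L$ is uniform on at least $d/3$ positions. So $\mathcal E$ has probability at most $3k/d$ there. In the real experiment it follows that
\[
\Pp(\mathcal E)\le4L\eta+6k/d<1/2,
\]
by \eqref{eq:err}. This is the required contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Scale so that $\|f\|=1$, and let $\vartheta=c2^{-B}$ with $c$ small. Round each atom on arrival to within $\vartheta/\sqrt{7k}$, and write $\Phi$ for the rounded matrix. Then $\delta_{7k}\le1/8$, and $f=\Phi a+w$ with $\|w\|\le\vartheta$. Apart from $\Psi$, numbers are stored with $O(B+\log(nd))$ bits. This adds $O(\vartheta)$ to each error bound below. The vector $f$, the matrix $G$ and the $O(k)$ stored atoms take $O(S_0)$ bits.

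By Proposition~\ref{pro:iht}, the error after initialization is at most $\sigma_0/2$. Consider a round that starts with error $e=\|x-a\|\le\sigma_0/2$. Let $j\le k$ be the largest integer with $e\le\sigma_j/2$. Let $z$ be the part of $a$ outside $\Lambda$, so that $\|z\|\le e$.

\emph{The sketch.} For a $6s$-sparse vector $y$ supported outside $\Lambda$,
\[
\tfrac78\|y\|^2\le\|P\Phi y\|^2\le\tfrac98\|y\|^2,
\]
because $\|P\Phi y\|$ is the distance from $\Phi y$ to the range of $\Phi_\Lambda$ (compare \cite{DW}). The matrix $G$ is fresh, so we may treat the tail of $z$ as a fixed noise vector, as in \cite{CDD}. Apply Proposition~\ref{pro:jl} with $\delta=1/20$ to the span of each set of $6s$ projected atoms, and to the vector $P(f-\Phi H_{2s}(z))$. With $q$ as in Algorithm~\ref{alg}, the conclusion holds in all of the $O(k)$ rounds with probability at least $2/3$.

On this event $\delta_{6s}(\Psi)\le1/4$. Since $Pf=P(\Phi z+w)$, we also have $GPf=\Psi H_{2s}(z)+w'$ with
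\[
\|w'\|\le C\big(\|z-H_{2s}(z)\|+2^{-g}e+\vartheta\big).
\]
Proposition~\ref{pro:iht} now gives
\begin{equation}\label{eq:sk}
\|z-\hat z\|\le C\big(\|z-H_{2s}(z)\|+2^{-g}e+\vartheta\big).
\end{equation}

\emph{The least squares fit.} The part of $a$ outside $\Lambda\cup\supp(\hat z)$ has norm at most $\min\{\|z\|,\|z-\hat z\|\}$. By the restricted isometry property, the error of the fit is at most a constant times this norm, plus $O(\vartheta)$. Applying $H_k$ at most doubles the error. We claim that the resulting error $e_1$ satisfies
\begin{equation}\label{eq:e1}
e_1\le C\big(\min\{e,\ \sigma_{j+s}+2^{-g}e\}+\vartheta\big).
\end{equation}

If $\sigma_{j+s}\ge\sigma_j/2$, then $e\le\sigma_{j+s}$ and the claim is immediate. Otherwise, let $a^*$ be the $(j+1)$st largest magnitude in $a$. Then $\frac34\sigma_j^2<s(a^*)^2$, so $\|z\|^2<s(a^*)^2/3$. Hence fewer than $s/3$ of the $j+1$ largest entries of $a$ lie outside $\Lambda$. It follows that $z$ contains at most $2s$ of the $j+s$ largest entries of $a$. Thus $\|z-H_{2s}(z)\|\le\sigma_{j+s}$, and \eqref{eq:sk} gives \eqref{eq:e1}.

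\emph{Counting rounds.} After a sufficiently large constant number of thresholding steps, the error $e'$ at the end of the round satisfies
\[
e'\le\max\Big\{C'\vartheta,\ \tfrac14\min\{e,\ \sigma_{j+s}+2^{-g}e\}\Big\}
\]
for an absolute constant $C'$. Choose $c$ so that $C'\vartheta\le2^{-B}\|a\|$. Once the error is at most $C'\vartheta$, it stays so. Until then it decreases in every round, and either $e'\le\sigma_{j+s}/2$ or $e'\le2^{-g}e$. In the first case $j$ advances by at least $s$, or the error is zero. Hence $\lceil k/s\rceil+\lceil B/g\rceil$ rounds suffice. Each round takes $O(1)$ passes.

For b), if $p$ exceeds a suitable constant, choose $s=O(k/p)$ and $g=O(B/p)$ so that at most $p$ passes are used. The matrix $\Psi$ has at most $dq$ entries, each with $O(g+\log(sq))$ bits. This gives the stated bound. For smaller $p$, form a single sketch with $\Lambda=\emptyset$, $s=k$ and $g=B+O(1)$, and output $\hat z$. This takes one pass, and \eqref{eq:sk} gives the required accuracy.

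For a), omit the sketch and put $\hat z=0$ and $s=1$. In the second case of the proof of \eqref{eq:e1}, none of the $j+1$ largest entries then lies outside $\Lambda$, so $\|z\|\le\sigma_{j+1}$. Thus \eqref{eq:e1} holds without the term $2^{-g}e$. Until the error reaches $C'\vartheta$, each round both advances $j$ and divides the error by four. So $O(\min\{k,B\})$ rounds suffice.
\end{proof}

\end{document}
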